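# Compounding Error in High Dimensions: When Multi-step Prediction Wins with a Correct Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model can forecast several steps ahead either by iterating a single-step fit or by fitting each step directly. For fully observed linear systems of fixed dimension, iteration is known to have the smaller error as the sample size $N$ tends to infinity. We compare the two predictors at finite $N$, allowing any number of regressors $d\le(1-\epsilon)N$. We give deterministic formulas for both expected errors, with inputs and with full or partial observations. Their relative accuracy is $O(N^{-1/2})$ whenever the error is at least of order $d^2/N$. The known comparison persists when $N/d$ exceeds a constant depending on the horizon and the conditioning of the system. It fails at every positive aspect ratio: for every $\gamma\in(0,1)$, every horizon $H\ge2$ and every $M$, there are stable, fully observed systems with $d/N\to\gamma$ on which the single-step predictor has more than $M$ times the expected loss of the multi-step predictor.

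## I. Introduction

Iterating a learned model feeds its errors back into its inputs. Direct multi-step prediction avoids this feedback but estimates more parameters. Somalwar, Lee, Pappas and Matni [1] quantified the tradeoff for linear systems. They found that iteration is preferable when the model is well specified, while direct prediction has less bias under partial observability.

Their analysis fixes the system and lets the sample size grow. We ask what happens when the dimension is not negligible relative to the sample size. Least squares then weights the frequencies in the data unequally, and this biases even a correctly specified model. We compute the resulting rollout error and show that it can reverse the comparison by an arbitrary factor.

### A. Related Work

*a) Multi-step Identification:* The closest results are Propositions III.1–III.2 and IV.1–IV.2 of [1]. The sequel [2] adds closed-loop control and single-step models trained with a multi-step loss. Its Proposition II.4 again ranks the single-step predictor first under correct specification. Earlier comparisons for autoregressions include [3], [4], and [5] treats local misspecification. In [6], finite-sample bias is found not to justify multi-step estimation of correctly specified models. In all of these works the dimension of the observations is fixed.

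*b) High-Dimensional Regression:* Regression risk in proportional dimension is known for independent samples [7] and for separable space-time covariances [8], [9]; see also [10]. Our multi-step formula is of this kind. The single-step formula needs an additional argument, because a rollout is a matrix polynomial in the least squares estimate.

We borrow several tools. Passing to independent Fourier coefficients is standard for high-dimensional time series [11]. At $s=0$, equation (6) below is the deterministic equivalent for independent columns with unequal covariances [12]. The monotonicity argument for it goes back to [13]. We also use the second-order Stein identity [14] and the usual net argument for smallest singular values [15].

### B. Contributions

- We characterize the expected errors of both predictors non-asymptotically, from fixed to proportional dimension (Propositions III.1 and III.2).
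- We recover the four propositions of [1] with remainder bounds that are explicit in $d$ and $N$. We also allow inputs in the misspecified setting (Propositions IV.1 and V.1).
- We show that, in proportional dimension, the well-specified ordering of [1], [2] does not hold even up to a constant factor (Proposition IV.2).

**Notation:** Write $\zeta=e^{i\omega}$ and $\int f=\int_{-\pi}^{\pi}f(\omega)\,d\omega/2\pi$. For $k\in\mathbb Z/N\mathbb Z$, let $f_k=f(2\pi k/N)$ and $\langle f\rangle=N^{-1}\sum_kf_k$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Unless stated otherwise, positive constants $K,c$ and those in $O(\cdot)$ and $\lesssim$ depend only on $H,\kappa,\epsilon$.

## II. Problem Formulation

As in [1], consider
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t,\qquad x_0=0,\tag{1}$$
where $u_t,w_t,v_t$ are independent standard Gaussian sequences. The state, input and output have dimensions $d_x,d_u,d_y$, and $d_u=0$ is allowed. The data are $\{(y_t,u_t)\}_{t=1}^N$.

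Let $\Sigma_x,\Sigma_y$ be the stationary covariances. Call the system **$\kappa$-regular**, for $\kappa\geq1$, if
$$\|A^j\|\le\kappa e^{-j/\kappa}\ \ (j\ge0),\qquad \|B\|,\|B_w\|,\|C\|,\|D_v\|\le\kappa,\qquad \Sigma_y\succeq\kappa^{-1}I.$$
Every stable system with $\Sigma_y\succ0$ is $\kappa$-regular for some $\kappa$.

The regressor $z_t=(y_t,u_{t:t+H-1})$ has dimension $d=d_y+Hd_u$ and stationary covariance $\Sigma_z=\operatorname{diag}(\Sigma_y,I)$. A predictor $G$ has loss
$$L(G)=\mathbf E\|y_{t+1:t+H}-Gz_t\|^2,$$
evaluated on an independent stationary trajectory. If $G^\circ$ minimizes $L$, the excess error is
$$\mathcal E(G)=L(G)-L(G^\circ)=\|(G-G^\circ)\Sigma_z^{1/2}\|_F^2.$$

### A. Single-step Predictors

Let $[\hat G_y\ \hat G_u]$ be the least squares regression of $y_{t+1}$ on $(y_t,u_t)$ over $t\le N-1$. Its $H$-step rollout $\hat G_N^{SS}$ has $h$th block row $[\hat G_y^h,\ \hat G_y^{h-1}\hat G_u,\dots,\hat G_u,0,\dots,0]$. Counting repeated blocks gives
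$$\mathcal E(\hat G_N^{SS})=\sum_{h=1}^H\big\|\big([\hat G_y^h\ \ \hat G_y^{h-1}\hat G_u]-\Theta_h^\circ\big)W_h^{1/2}\big\|_F^2,\tag{2}$$
where
$$\Theta_h^\circ=[CA^h\Sigma_xC^\top\Sigma_y^{-1}\ \ \ CA^{h-1}B],\qquad W_h=\operatorname{diag}(\Sigma_y,(H-h+1)I).$$

### B. Multi-step Predictors

The predictor $\hat G_N^{MS}$ is the unconstrained least squares regression of $y_{t+1:t+H}$ on $z_t$ over $t\le N-H$.

## III. Prediction Error in Arbitrary Dimension

All the blocks in (2) are coefficients of one generating function:
$$[I\ \ 0]\left(I-s\begin{bmatrix}\hat G_y&\hat G_u\\0&0\end{bmatrix}\right)^{-1}=[I\ \ 0]+\sum_{h\ge1}s^h[\hat G_y^h\ \ \hat G_y^{h-1}\hat G_u].\tag{3}$$
By the normal equations, the left side is exactly the instrumental-variable regression of $y_t$ on $(y_t-sy_{t+1},u_t)$ with instruments $(y_t,u_t)$. We can therefore analyze the whole rollout as one regression.

We treat $s$ and $\bar s$ as commuting formal variables and discard powers above $H$ in either. A matrix is then invertible exactly when its constant term is. The adjoint $*$ also exchanges $s$ and $\bar s$, and the norm of a polynomial is the sum of the norms of its coefficients. We write $[\cdot]_h$ and $[\cdot]_{h,h}$ for the coefficients of $s^h$ and $s^h\bar s^h$.

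The transfer functions from $(u,w,v)$ to $y$ and to $u$ are
$$\Psi=[C(\zeta I-A)^{-1}B\ \ \ C(\zeta I-A)^{-1}B_w\ \ \ D_v],\qquad U=[I\ \ 0\ \ 0].$$
With semicolons denoting vertical stacking, define the target $T$, regressor $X$ and instrument $Z$ by
$$\text{MS:}\quad T=[\zeta\Psi;\dots;\zeta^H\Psi],\qquad X=Z=[\Psi;U;\zeta U;\dots;\zeta^{H-1}U],\tag{4}$$
$$\text{SS:}\quad T=\Psi,\qquad X=[(1-s\zeta)\Psi;U],\qquad Z=[\Psi;U].\tag{5}$$

In either case, let the scalar weights $\lambda_k$ be polynomials in $s$ with positive constant terms that solve
$$\frac1{\lambda_k}=1+\frac1N\operatorname{tr}(Z_k^*QX_k),\qquad Q=\langle\lambda XZ^*\rangle^{-1}.\tag{6}$$
Set
$$\Theta=\langle\lambda TZ^*\rangle Q,\qquad E=T-\Theta X,\qquad p_W=\frac{\lambda\lambda^*}{N}\operatorname{tr}(Z^*QWQ^*Z).$$
Let $\ell$ solve the linear system
$$\ell=\operatorname{tr}(EE^*)+\mathcal K\ell,\qquad(\mathcal Kf)_k=\langle p_{X_kX_k^*}\,f\rangle.\tag{7}$$
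Finally, define
$$V(W)=\langle p_W\ell\rangle+\beta(W),\qquad\beta(W)=\frac1{N^2}\sum_k\operatorname{tr}\big(E_kZ_k^*(QWQ^*)^\top Z_{-k}E_{-k}^*\big).\tag{8}$$
Here $\Theta$ is a population regression with frequencies weighted by $\lambda$, and $V$ is the variance around it.

**Proposition III.1.** *Let the system be $\kappa$-regular, $\epsilon\in(0,1)$, $d\le(1-\epsilon)N$ and $N\ge K$. With the choice (4), equations (6) and (7) have unique solutions. The quantity*
$$R^{MS}=\|(\Theta-G^\circ)\Sigma_z^{1/2}\|_F^2+V(\Sigma_z)$$
*satisfies*
$$\big|\mathbf E\,\mathcal E(\hat G_N^{MS})-R^{MS}\big|\le K\frac dN\Big(|R^{MS}|+\frac{d^2}N\Big)^{1/2}.$$

**Proposition III.2.** *Under the same assumptions, with the choice (5), equations (6) and (7) have unique solutions. The quantity*
$$R^{SS}=\sum_{h=1}^H\Big(\|([\Theta]_h-\Theta_h^\circ)W_h^{1/2}\|_F^2+[V(W_h)]_{h,h}\Big)$$
*satisfies*
$$\big|\mathbf E\,\mathcal E(\hat G_N^{SS})-R^{SS}\big|\le K\frac dN\Big(|R^{SS}|+\frac{d^2}N\Big)^{1/2}.$$

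In both cases the relative error is $O(N^{-1/2})$ whenever $R\gtrsim d^2/N$. Neither statement restricts the hidden dimension $d_x$.

## IV. Well-Specified Setting

Let $C=I$ and $D_v=0$. Let $\Gamma_w$ be block lower triangular with blocks $A^{i-j}B_w$ for $1\le j\le i\le H$. The limits of $N\,\mathbf E\,\mathcal E$ found in [1] are
$$c_{MS}=\operatorname{tr}\big(\Gamma_w((M_{MS}+Hd_uI)\otimes I)\Gamma_w^\top\big),\qquad c_{SS}=\operatorname{tr}\big(\Gamma_w((M_{SS}+d_uI)\otimes I)\Gamma_w^\top\big),$$
where
$$M_{MS}^{ij}=\operatorname{tr}A^{|i-j|},\qquad M_{SS}^{ij}=M_{MS}^{ij}-\sum_{l=0}^{\min(i,j)-2}\operatorname{tr}\big(\Sigma_x^{-1}A^lB_wB_w^\top(A^{l+|i-j|})^\top\big).$$
These formulas remain accurate as long as $d=o(N)$.

**Proposition IV.1.** *Under the assumptions of Proposition III.1, for $\bullet\in\{MS,SS\}$,*
$$\big|N\,\mathbf E\,\mathcal E(\hat G_N^\bullet)-c_\bullet\big|\le Kd^2\big(N^{-1/2}+d/N\big).$$
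*If also $H\ge2$, $B_wB_w^\top\succeq\kappa^{-1}I$ and $d_u\le\kappa d_x$, then $\mathbf EL(\hat G_N^{SS})<\mathbf EL(\hat G_N^{MS})$ whenever $N\ge Kd$.*

The term $d/N$ cannot be removed.

**Example IV.1.** Take $A=0$, $B_w=I$, $d_u=0$ and $\gamma=d/N$. For (5), substitution gives
$$Q=\frac{I}{1-\gamma},\quad\lambda=\frac{1-\gamma}{1-\gamma s\zeta},\quad\Theta=I,\quad V(I)=\frac{d\gamma s\bar s}{(1-\gamma)(1-\gamma s\bar s)}.$$
Thus $R^{SS}=d(\gamma+\dots+\gamma^H)/(1-\gamma)$. For (4), $\lambda=1-\gamma$ and $R^{MS}=dH\gamma/(1-\gamma)$. The fixed-dimension formulas give $d\gamma$ and $dH\gamma$.

### A. Comparison

The single-step predictor still wins in this example. The next result shows that no condition on $N/d$ alone guarantees this.

**Proposition IV.2.** *Let $\gamma\in(0,1)$, $H\ge2$ and $M>0$. There are a constant $\kappa$ and a sequence of fully observed $\kappa$-regular systems without inputs, with $B_wB_w^\top\succeq\kappa^{-1}I$ and $d/N\to\gamma$, such that*
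$$\mathbf EL(\hat G_N^{SS})>M\,\mathbf EL(\hat G_N^{MS})\qquad\text{for all large }N.$$
*If $M\le\gamma^2H^2/3$, one can take $A$ normal and $B_w$ diagonal.*

For $M\ge1$, the same inequality follows for the excess errors.

In the construction, most coordinates are lightly damped oscillators. They use up a fraction $\mu(\omega)$ of the Fourier coefficients near frequency $\omega$. Any other coordinate is then effectively trained with weight $1-\mu$ and evaluated with weight $1/(1-\mu)$. A Markov process is generally no longer Markov once its spectrum is reweighted. Its single-step fit therefore behaves like a misspecified model, and the rollout compounds the resulting bias.

## V. Misspecified Setting

Now allow general $C$ and $D_v$. Let $\bar G$ be the rollout of the population single-step model $\Theta_1^\circ$. When $B=0$, the losses $L(G^\circ)$ and $L(\bar G)$ are the irreducible errors in Propositions IV.1 and IV.2 of [1].

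**Proposition V.1.** *Under the assumptions of Proposition III.1,*
$$\mathbf EL(\hat G_N^{MS})=L(G^\circ)+O(d^2/N),\qquad\mathbf EL(\hat G_N^{SS})=L(\bar G)+O(d^2/N).$$

### A. Comparison

The multi-step predictor has the smaller expected loss as soon as the bias gap $\mathcal E(\bar G)$ exceeds $Kd^2/N$. For smaller gaps, Propositions III.1 and III.2 determine the difference of the expected losses to within $O(d^2/N^{3/2})$.

## VI. Conclusion

Correct specification favors single-step prediction when data are plentiful relative to the dimension and conditioning of the system. In proportional dimension, direct prediction can be better by any factor.

The analysis assumes Gaussian noise and a fixed horizon, and it does not track the dependence of the constants on $H$ and $\kappa$. In Proposition IV.2, $\kappa$ depends on $\gamma,H,M$. For $M\geq1$, Proposition IV.1 shows that it must grow as $\gamma\to0$. The sharp growth rate remains open, as does the high-dimensional error of the intermediate predictor of [2].

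## Appendix

Write $Y\prec a$, or $Y=O_\prec(a)$, if for each fixed $q$ we have $(\mathbf E\|Y\|^q)^{1/q}\le K_qa$ once $N\ge K_q$. Only finitely many values of $q$ are used. By $\kappa$-regularity, $T,X,Z$ are bounded and analytic in a fixed strip around the real $\omega$-axis. Hence grid averages of their products differ from the integrals by $O(e^{-cN})$ in operator norm.

We couple the data to a periodic trajectory. Repeat $(u_t,w_t,v_t)_{t=1}^N$ with period $N$, and let $(\tilde x,\tilde y)$ be the periodic solution of the recursion (1). For $1\le t\le N$,
$$y_t-\tilde y_t=CA^{t-1}(x_1-\tilde x_1),\qquad\|\operatorname{Cov}(y_t-\tilde y_t)\|\lesssim e^{-ct}.\tag{9}$$
Periodic regressions use all $N$ time indices.

**Lemma A.1.** *Let $\mathsf Z$ have as columns the regressors of either least squares problem. These may come from the original data, the periodic data, or the periodic data with one frequency pair $\{k,-k\}$ projected out. Then $\|\mathsf Z\|\prec\sqrt N$ and $\|(\mathsf Z\mathsf Z^\top/N)^{-1}\|\prec1$. The first bound also holds for the matrix of targets.*

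*Proof.* The vectorized matrices are Gaussian with bounded covariance. A net argument gives $\mathbf P(\|\mathsf Z\|>x\sqrt N)\le e^{-cx^2N}$ for $x\ge K$, and likewise for the targets.

Fix a real unit vector $v$ and write $\mathsf Z^\top v=Mg$ with $g$ standard Gaussian. For periodic data, the squared singular values of $M$ are the grid values of $f(\omega)=v^\top Z(\omega)Z(-\omega)^\top v$. Over all $v$ and all $\kappa$-regular systems, these functions are uniformly bounded and analytic in a strip, and $\int f\ge1/\kappa$. By Montel's theorem, every sequence of them has a subsequence converging uniformly on the circle to a nonzero analytic function. Such a limit has finitely many zeros. It follows by contradiction that $f\ge c$ at all but $\epsilon N/4$ grid points, for $N\ge K$.

In the other two cases, after padding with zeros, $M$ changes by $O(1)$ in Frobenius norm; for the original data this is (9). The change has only $O(1)$ singular values above $\sqrt c/2$. So in every case $M$ has at least $m\ge(1-\epsilon/2)N$ singular values bounded below. Bounding the Gaussian density gives $\mathbf P(\|\mathsf Z^\top v\|\le2t\sqrt N)\le(Kt)^m$.

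Take a $(t/x)$-net of the sphere, with $x=t^{-\epsilon/4}$. For $t\le c$,
$$\mathbf P\big(\sigma_{\min}(\mathsf Z)\le t\sqrt N\big)\le(3x/t)^d(Kt)^m+e^{-cx^2N}\le2t^{\epsilon N/8},$$
because $m-d(1+\epsilon/4)\ge\epsilon N/4$. Integrating this tail proves the claim. ∎

With $\nu=1/\lambda$, equation (6) reads $\nu=\Phi(\nu)$, where
$$\Phi(\nu)_k=1+N^{-1}\operatorname{tr}\big(Z_k^*\langle XZ^*/\nu\rangle^{-1}X_k\big).$$

**Lemma A.2.** *Suppose $\nu^\flat$ has constant term at least $1$ and $\|\nu^\flat\|_\infty\le K_1$. Suppose $\Phi$ is $K_1$-Lipschitz in the supremum norm on the vectors with real constant term within distance $1/2$ of $\nu^\flat$. If $\|\Phi(\nu^\flat)-\nu^\flat\|_\infty\le\tau\le c$, then (6) has a unique solution, and*
$$\|\nu-\nu^\flat\|_\infty\le K\tau,\qquad\|(I-\mathcal K_0)^{-1}\|_{\infty\to\infty}\le K,$$
*where $\mathcal K_0$ is the constant term of $\mathcal K$. Here $K,c$ depend only on $K_1,H$.*

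*Proof.* At $s=0$ we have $X=Z$, so $\Phi=1+\phi$ with $\phi$ monotone and homogeneous of degree one. Thus $1+\phi$ maps the order interval between $(1-2\tau)[\nu^\flat]_0$ and $(1+2\tau)[\nu^\flat]_0$ into itself. It therefore has a fixed point $[\nu]_0$ there. If two positive fixed points $n,n'$ had $t=\max_kn_k/n'_k>1$, then $n\le1+t\phi(n')<tn'$, a contradiction.

The Jacobian of $\phi$ at $[\nu]_0$ is the entrywise nonnegative matrix $\mathcal K_0$. Euler's identity gives $(I-\mathcal K_0)[\nu]_0=\mathbf 1$. Hence $\mathcal K_0$ has spectral radius below one, and $\|(I-\mathcal K_0)^{-1}\|_{\infty\to\infty}=\|[\nu]_0\|_\infty$.

For $j\ge1$, the coefficient $[\nu-\Phi(\nu)]_j$ involves only $[\nu]_0,\dots,[\nu]_j$. It is affine in $[\nu]_j$ with linear part $I-\mathcal K_0$. Correct the coefficients of $\nu^\flat$ in increasing order. At each stage the residual is $O(\tau)$ by the Lipschitz bound, so the unique correction is $O(\tau)$. ∎

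Whenever $\mathcal K$ is bounded, a finite Neumann series in $\mathcal K-\mathcal K_0$ then shows that $(I-\mathcal K)^{-1}$ is bounded.

### A. Proof of Propositions III.1 and III.2

**Step 1: Periodic data.** By (9), the normalized Gram and cross-moment matrices of the original and periodic regressions differ by $O_\prec(d/N)$ in Frobenius norm. By Lemma A.1, the fitted matrices have operator norm $O_\prec(1)$ and also differ by $O_\prec(d/N)$ in Frobenius norm. Telescoping gives the same for their rollouts. Thus passing to periodic data changes $(\mathbf E\,\mathcal E)^{1/2}$ by $O(d/N)$, and it suffices to prove the bounds for periodic data.

Let $g_k$ be the unitary discrete Fourier transform of $(u_t,w_t,v_t)$. Then $g_{-k}=\bar g_k$ and $\mathbf Eg_kg_l^*=1_{k=l}I$, and distinct pairs $J=\{k,-k\}$ are independent. Put
$$\mathbf t_k=T_kg_k,\quad\mathbf x_k=X_kg_k,\quad\mathbf z_k=Z_kg_k,\quad\hat Q=\langle\mathbf x\mathbf z^*\rangle^{-1},\quad\hat\Theta=\langle\mathbf t\mathbf z^*\rangle\hat Q.$$
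By Parseval's identity, $\hat\Theta$ is the multi-step estimate in case (4) and the generating function (3) in case (5). The residuals $\mathbf e_k=\mathbf t_k-\hat\Theta\mathbf x_k$ satisfy $\sum_k\mathbf e_k\mathbf z_k^*=0$.

Let $\hat Q_J,\hat\Theta_J$ omit the pair $J$, keeping the normalization $1/N$. Lemma A.1 and a finite Neumann series in $s$ give
$$\hat Q,\hat Q_J,\hat\Theta,\hat\Theta_J\prec1,\qquad\mathbf t_k,\mathbf x_k,\mathbf z_k,\mathbf e_k\prec\sqrt d.$$

**Step 2: The weights.** Put $\tau=\sqrt d/N$. A subscript $J$ on a bold letter collects the one or two corresponding columns. The Woodbury identity gives
$$\Lambda_J:=I-\mathbf z_J^*\hat Q\mathbf x_J/N=(I+\mathbf z_J^*\hat Q_J\mathbf x_J/N)^{-1}$$
and
$$\begin{aligned}\hat Q_J-\hat Q&=\hat Q\mathbf x_J\mathbf z_J^*\hat Q_J/N,&\hat Q\mathbf x_J&=\hat Q_J\mathbf x_J\Lambda_J,\\ \hat\Theta-\hat\Theta_J&=(\mathbf t_J-\hat\Theta_J\mathbf x_J)\mathbf z_J^*\hat Q/N,\qquad&\mathbf e_J&=(\mathbf t_J-\hat\Theta_J\mathbf x_J)\Lambda_J.\end{aligned}\tag{10}$$

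For a bounded deterministic matrix $M$, let $m_k(M)=N^{-1}\mathbf E\operatorname{tr}(Z_k^*M\hat QX_k)$. We claim that
$$\mathbf z_J^*M\hat Q_J\mathbf x_J/N=\operatorname{diag}(m_k(M))_{k\in J}+O_\prec(\tau).\tag{11}$$
Given the other pairs, the entries on the left are Gaussian quadratic forms. They have means $1_{k=l}N^{-1}\operatorname{tr}(Z_k^*M\hat Q_JX_k)$ and fluctuations $O_\prec(\tau)$. By (10), replacing any $\hat Q_J$ by $\hat Q$ changes such a normalized trace by $O_\prec(d/N^2)$. Burkholder's inequality over the pairs therefore shows that the trace is within $O_\prec(d/N^{3/2})$ of its mean. Since $d/N^{3/2}\le\tau$, this proves (11).

Let $\nu^\flat=1+m(I)$. It is bounded, with constant term at least one. Since $\Lambda_J\prec1$, (11) gives $\Lambda_J=\operatorname{diag}(1/\nu_k^\flat)+O_\prec(\tau)$.

The matrix $Q^\flat=\langle XZ^*/\nu^\flat\rangle^{-1}$ is bounded, because $\langle ZZ^*\rangle\succeq cI$. Using $\hat Q\langle\mathbf x\mathbf z^*\rangle=I$, (10) and (11),
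$$\frac{\operatorname{tr}M}N=\frac1{N^2}\sum_J\mathbf E\operatorname{tr}(\mathbf z_J^*M\hat Q_J\mathbf x_J\Lambda_J)=\frac1N\mathbf E\operatorname{tr}\big(M\hat Q(Q^\flat)^{-1}\big)+O(\tau).$$
Taking $M=Q^\flat X_kZ_k^*$ yields $\Phi(\nu^\flat)=\nu^\flat+O(\tau)$. The resolvent identity shows that $\Phi$ is Lipschitz near $\nu^\flat$, so Lemma A.2 applies. Hence (6) and (7) have unique solutions, the quantities $\lambda,Q,\Theta,\mathcal K,(I-\mathcal K)^{-1}$ are bounded, and
$$\Lambda_J=\operatorname{diag}(\lambda_k)_{k\in J}+O_\prec(\tau).\tag{12}$$

**Step 3: Linearization.** Let $\Delta=\hat\Theta-\Theta$ and $h_{lk}=\mathbf z_l^*\hat Q\mathbf x_k/N$. Let $D_l$ denote the Jacobian in $g_l$, where the $g_k$ are treated as independent coordinates and $\bar g_k$ is read as $g_{-k}$. Differentiating the normal equations gives
$$D_l\mathbf e_k=(1_{k=l}-h_{lk})(E_l-\Delta X_l)-N^{-1}\mathbf e_{-l}(Z_{-l}^*\hat Q\mathbf x_k)^\top.\tag{13}$$
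The matrix $(h_{lk})$ has Frobenius norm $O_\prec(\sqrt d)$ by Lemma A.1. Therefore
$$\sum_{k,l}\mathbf E\|D_l\mathbf e_k-1_{k=l}E_k\|_F^2\lesssim N\,\mathbf E\|\Delta\|_F^2+d^2.\tag{14}$$

Define $\Xi=\sum_k(\mathbf e_kg_k^*-D_k\mathbf e_k)Z_k^*$. Combining the normal equations, (12), (13) and $\langle\lambda EZ^*\rangle=0$ gives
$$\|\Xi-N\Delta Q^{-1}\|_F\prec N\tau\sqrt d+d=2d.\tag{15}$$

We use the following Gaussian identities (see [14]). Let $\eta$ be a real standard Gaussian vector and $f$ a vector field in the Gaussian Sobolev space $W^{1,2}$. Then $\delta f=\eta^\top f-\operatorname{div}f$ has mean zero, and
$$\mathbf E(\delta f)^2=\mathbf E\|f\|^2+\mathbf E\operatorname{tr}((\nabla f)^2).$$

Each coefficient of each entry of $\Xi$ is such a divergence, of a complex field written in Fourier coordinates. These fields lie in $W^{1,2}$. Indeed, they and their derivatives are polynomially bounded in the noise and $\operatorname{tr}[\hat Q]_0$, so smooth cutoffs in $\operatorname{tr}[\hat Q]_0$ converge by Lemma A.1.

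Polarize the identity, and note that complex conjugation exchanges the frequencies $k$ and $-k$. We obtain $\mathbf E\Xi=0$ and, for deterministic $M$,
$$\mathbf E\operatorname{tr}(\Xi M\Xi^*)=\sum_k\mathbf E[\mathbf e_k^*\mathbf e_k]\operatorname{tr}(Z_k^*MZ_k)+\sum_{k,l}\mathbf E\operatorname{tr}\big(D_{-l}\mathbf e_k\,(Z_k^*MZ_l)^\top(D_{-k}\mathbf e_l)^*\big).\tag{16}$$
Take $M=I$ and use (14) with the crude bound $\|\Delta\|_F\prec\sqrt d$. This gives $\mathbf E\|\Xi\|_F^2\lesssim Nd^2$. By (15),
$$\|\mathbf E\Delta\|_F\lesssim d/N,\qquad\mathbf E\|\Delta\|_F^2\lesssim d^2/N.\tag{17}$$

The right side of (14) is now $O(d^2)$. For bounded $W$, take $M=QWQ^*$. By Cauchy–Schwarz and $Z_{-k}=\bar Z_k$, the double sum in (16) equals $N^2\beta(W)+O(d\sqrt{Nd})$. Writing $\hat V(W)=\mathbf E\operatorname{tr}(\Delta W\Delta^*)$, we conclude from (15) that
$$\hat V(W)=\frac1{N^2}\sum_k\mathbf E[\mathbf e_k^*\mathbf e_k]\operatorname{tr}(Z_k^*QWQ^*Z_k)+\beta(W)+O(d^2/N^{3/2}).\tag{18}$$

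**Step 4: Closing the equation.** By (10) and (12),
$$\mathbf e_k=\lambda_k(T_k-\hat\Theta_JX_k)g_k+O_\prec(\tau\sqrt d),\qquad J=\{k,-k\}.$$
Integrate over $g_k$, which is independent of $\hat\Theta_J$. Then replace $\hat\Theta_J$ by $\hat\Theta$, using $\|\hat\Theta-\hat\Theta_J\|_F\prec d/N$, and bound the terms linear in $\Delta$ by (17). Each error is $O(\tau d)=O(d/\sqrt N)$, so
$$\mathbf E[\mathbf e_k^*\mathbf e_k]=\lambda_k\lambda_k^*\hat\ell_k+O(d/\sqrt N),\qquad\hat\ell_k:=\operatorname{tr}(E_kE_k^*)+\hat V(X_kX_k^*).$$
Thus (18) becomes
$$\hat V(W)=\langle p_W\hat\ell\rangle+\beta(W)+O(d^2/N^{3/2}).$$

Take $W=X_kX_k^*$. Since $\beta(W)=O(d/N)$, the vector $\hat\ell$ solves (7) up to $O(d/\sqrt N)$. Hence $\hat\ell=\ell+O(d/\sqrt N)$. Since $p_W=O(d/N)$ and $\ell=O(d)$,
$$\hat V(W)=V(W)+O(d^2/N^{3/2}),\qquad V(W)=O(d^2/N).\tag{19}$$

Finally, expand the excess error around $\Theta$, using (2) and (3) in the single-step case. Let $b$ be the squared-bias part of $R$. By (17) and (19),
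$$\mathbf E\,\mathcal E=R+O\big(\sqrt b\,d/N+d^2/N^{3/2}\big),\qquad b\le|R|+O(d^2/N).$$
Both propositions follow. ∎

### B. Proof of Propositions IV.1 and V.1

Since $Q$ is bounded, $\lambda=1+O(d/N)$ and $\mathcal K=O(d/N)$. Replace $\lambda$ by $1$, $\mathcal K$ by $0$, and grid averages by integrals. This changes $\Theta$ by $O(d^{3/2}/N)$ in Frobenius norm and $V$ by $O(d^3/N^2)$.

After the replacement, $\Theta$ is $G^\circ$ in case (4) and the generating function of $\bar G$ in case (5). As $\mathcal E(\bar G)=O(d)$, we get $R^{MS}=O(d^2/N)$ and $R^{SS}=\mathcal E(\bar G)+O(d^2/N)$. This proves Proposition V.1.

In the well-specified setting $\bar G=G^\circ$, so both squared biases are $O(d^3/N^2)$. It remains to evaluate $V$ after the replacement. Put $a_{m,n}=\operatorname{tr}(A^mB_wB_w^\top(A^n)^\top)$, so that
$$\operatorname{tr}\big(\Gamma_w(M\otimes I)\Gamma_w^\top\big)=\sum_{h=1}^H\sum_{i,j\le h}a_{h-i,h-j}M^{ij}.$$
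In case (4), block row $h$ of $E$ is $\sum_{i\le h}\zeta^{i-1}[0\ \ A^{h-i}B_w\ \ 0]$. In case (5), $E=s(I-sA)^{-1}[0\ \ B_w\ \ 0]$. In both cases the integrand of $\beta$ contains only positive powers of $\zeta$, so $\beta=0$.

For (4), we have
$$Np_{\Sigma_z}=\operatorname{tr}(\Sigma_x^{-1}\Psi\Psi^*)+Hd_u,\qquad\int\zeta^m\operatorname{tr}(\Sigma_x^{-1}\Psi\Psi^*)=\operatorname{tr}A^{|m|}.$$
Thus $NV(\Sigma_z)=c_{MS}$.

For (5), put $\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix}$ and $\Sigma=\operatorname{diag}(\Sigma_x,I)$. Then $Q=\Sigma^{-1}(I-s\mathcal A)^{-1}$, and
$$N[V(W_h)]_{h,h}=\sum_{i,j\le h}a_{h-i,h-j}\operatorname{tr}\big(\Sigma^{-1}\mathcal A^{i-1}W_h(\mathcal A^{j-1})^\top\big).$$
Sum over $h$, distributing the $H-h+1$ copies of the input term among the triples $(h+l,i+l,j+l)$ for $0\le l\le H-h$. The factor multiplying $a_{h-i,h-j}$ becomes
$$d_u1_{i=j}+\operatorname{tr}\Big(\Sigma_x^{-1}\Big[A^{i-1}\Sigma_x(A^{j-1})^\top+\sum_{l=2}^{\min(i,j)}A^{i-l}BB^\top(A^{j-l})^\top\Big]\Big).$$
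By the Lyapunov equation for $\Sigma_x$, this is $d_u1_{i=j}+M_{SS}^{ij}$. The sum is therefore $c_{SS}$, which proves the first claim of Proposition IV.1.

As observed in [1], $M_{MS}-M_{SS}\succeq0$. Indeed, it is the Gram matrix in $L^2$ of the vectors $\Sigma_x^{-1/2}\sum_{l=0}^{i-2}A^{i-2-l}B_ww_l$. Keeping only the second block row of $\Gamma_w$ gives
$$c_{MS}-c_{SS}\ge\big(\operatorname{tr}(\Sigma_x^{-1}B_wB_w^\top)+d_u\big)\|B_w\|_F^2\ge cd^2.$$
This exceeds the two remainders when $N\ge Kd$. ∎

### C. Proof of Proposition IV.2

We first reduce the problem to a small subsystem, which we call a probe. Let $(A_0,B_0)$ be a stable system of dimension $d_0$, with $B_0B_0^\top\succ0$ and spectral density
$$F_0=(\zeta I-A_0)^{-1}B_0B_0^\top(\zeta I-A_0)^{-*}.$$
Let $v$ be a coordinate vector. Let $\mu$ be an even continuous function on the circle with $0\le\mu<1$ and $\int\mu=\gamma$. Define
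$$S_h=\int(1-\mu)\zeta^hF_0,\qquad G_h^{MS}=S_hS_0^{-1},\qquad G_h^{SS}=(S_1S_0^{-1})^h,$$
$$\mathcal L^\bullet=\sum_{h=1}^H\int\frac{v^\top(\zeta^hI-G_h^\bullet)F_0(\zeta^hI-G_h^\bullet)^*v}{1-\mu}.\tag{20}$$

**Lemma A.3.** *If $\mathcal L^{SS}>M\mathcal L^{MS}$, the first conclusion of Proposition IV.2 holds. If $d_0=1$, one can take $A$ normal and $B_w$ diagonal.*

*Proof.* Fix $r<1$ near one and a small $\alpha>0$. Take the direct sum of $\lfloor\alpha N\rfloor$ independent probes and a collection of planar oscillators. Oscillator $j$ has transition matrix $r$ times the rotation by $\varphi_j$, and noise matrix $\sqrt{1-r^2}I_2$. Choose the angles as quantiles, so that
$$N^{-1}\sum_j(\delta_{\varphi_j}+\delta_{-\varphi_j})\to(1-d_0\alpha/\gamma)\,\mu\,d\omega/2\pi\quad\text{weakly}.$$
Then $d/N\to\gamma$. The oscillators have stationary covariance $I$. In a fixed unitary basis, their spectral density is diagonal with entries $P_r(\omega-\varphi)$, where $\varphi$ ranges over the $\pm\varphi_j$ and $P_r$ is the Poisson kernel.

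In this proof, $o(1)$ refers to letting $N\to\infty$ and then $(r,\alpha)\to(1,0)$, uniformly in frequency. Constants may depend on the probe, $\mu$ and $H$, but not on $r,\alpha$ unless indicated. Define
$$(\mathcal Pf)(\varphi)=\langle fP_r(\cdot-\varphi)\rangle,\qquad(\mathcal Qf)(\omega)=N^{-1}\sum_\varphi P_r(\omega-\varphi)f(\varphi).$$
For large $N$, both operators have supremum-norm bound $2$. For each fixed continuous $f$, we have $\mathcal Pf=f+o(1)$ and $\mathcal Qf=\mu f+o(1)$.

*The weights.* We have $Z=\Psi$ and $X=\chi\Psi$, with $\chi=1$ for MS and $\chi=1-s\zeta$ for SS. Thus
$$\Phi(\nu)=1+\chi\,\mathcal Q\Big(\frac1{\mathcal P(\chi/\nu)}\Big)+\frac{\lfloor\alpha N\rfloor}N\chi\operatorname{tr}\big(\langle\chi F_0/\nu\rangle^{-1}F_0\big).$$
Near $\nu^\flat=1/(1-\mu)$, this map is Lipschitz uniformly in $r,\alpha$, and $\Phi(\nu^\flat)=\nu^\flat+o(1)$. Lemma A.2 gives $\lambda=1-\mu+o(1)$. The oscillator entries of $Q$ are therefore
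$$q=\frac1{\mathcal P(\lambda\chi)}=\frac1{(1-\mu)\chi}+o(1).$$

*The variance.* From (7),
$$\mathcal Kf=\chi\chi^*\mathcal Q\big(qq^*\mathcal P(\lambda\lambda^*f)\big)+O(\alpha\|f\|_\infty).$$
So $\mathcal K$ is bounded uniformly in $r,\alpha$, and by Lemma A.2 so is $(I-\mathcal K)^{-1}$. For fixed continuous $f$ we have $\mathcal Kf=\mu f+o(1)$, and hence
$$(I-\mathcal K)^{-1}f=\frac f{1-\mu}+o(1).\tag{21}$$
Similarly,
$$\langle p_{\Sigma_x}f\rangle=\frac1N\sum_\varphi qq^*\mathcal P(\lambda\lambda^*f)+O(\alpha\|f\|_\infty)=\int\frac{\mu f}{\chi\chi^*}+o(1).\tag{22}$$

*One output coordinate.* The quantity $L(G^\circ)+R^\bullet$ is a sum over output coordinates, since (7) and (8) are additive over the rows of $E$. Consider coordinate $v$ of one probe. The probe block of $\Theta$ tends to $G_h^{MS}$ in block row $h$ for MS. For SS it tends to
$$S_0(S_0-sS_1)^{-1}=\sum_{h\geq0}s^hG_h^{SS}.$$

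Let $b_h$ be the numerator in (20). At horizon $h$, the irreducible loss and squared bias of this coordinate add up to $\int b_h+o(1)$. Its variance is $\int\mu b_h/(1-\mu)+o(1)$, by (21) and (22), together with $1/\chi=\sum_hs^h\zeta^h$ for SS. Its contribution to $\beta$ is $O(1/N)$. The coordinate therefore contributes $\mathcal L^\bullet+o(1)$ in total.

*Rescaling.* Fix $r,\alpha$ so that the SS contribution exceeds $M$ times the MS contribution by some $\theta>0$, for all large $N$. All remaining coordinates together contribute $O_{r,\alpha}(N)$.

Multiply coordinate $v$ of every probe by $\sigma$. This change of state coordinates leaves $\lambda$, $\mathcal K$ and $p_{\Sigma_x}$ unchanged. It multiplies the contributions of the rescaled coordinates by $\sigma^2$ and leaves the others unchanged. Hence
$$L(G^\circ)+R^{SS}-M\big(L(G^\circ)+R^{MS}\big)\ge\sigma^2\theta\lfloor\alpha N\rfloor-O_{r,\alpha,M}(N)\ge N$$
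for a sufficiently large fixed $\sigma$.

With $r,\alpha,\sigma$ fixed, the systems are $\kappa$-regular and satisfy $B_wB_w^\top\succeq\kappa^{-1}I$, for some $\kappa$ independent of $N$. The errors in Propositions III.1 and III.2 are $O(\sqrt N)$, which proves the claim. If $d_0=1$, the rescaling leaves $A$ normal and $B_w$ diagonal. ∎

We apply the lemma with
$$\mu_\eta=(1-\eta)\,1\{|\omega|\le\pi\gamma/(1-\eta)\},\qquad0<\eta<1-\gamma.$$
Smoothing $\mu_\eta$ by an even kernel preserves its mean and upper bound. By dominated convergence, it is enough to prove the strict inequality in Lemma A.3 for $\mu_\eta$ itself.

**Arbitrary $M$.** Let $\mathcal I=\{\pi\gamma<|\omega|\le\pi\}$. As $\eta\to0$, we have $S_h\to\int_{\mathcal I}\zeta^hF_0$. With $G_h^\bullet$ computed from these limits,
$$\eta\mathcal L^\bullet\to\mathcal L_0^\bullet:=\sum_{h=1}^H\int_{|\omega|\le\pi\gamma}v^\top(\zeta^hI-G_h^\bullet)F_0(\zeta^hI-G_h^\bullet)^*v.$$
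This is continuous in the noise covariance as long as $\int_{\mathcal I}F_0$ is invertible. It therefore suffices to find a probe, possibly with singular noise covariance, for which $\int_{\mathcal I}F_0$ is invertible and $\mathcal L_0^{SS}>M\mathcal L_0^{MS}$.

Let $m_j$ be the average of $\zeta^j$ over $\mathcal I$, and put $\vartheta=\pi(1-\gamma)$. Then
$$m_1=-\frac{\sin\vartheta}\vartheta>-1,\qquad m_2-m_1^2=\frac{\sin\vartheta}\vartheta\Big(\cos\vartheta-\frac{\sin\vartheta}\vartheta\Big)<0.\tag{23}$$
With independent standard noises $e,e',e''$ and $a\in(0,1)$, take the probe
$$\begin{aligned}x^{(0)}_{t+1}&=ax^{(0)}_t+e_t,&x^{(1)}_{t+1}&=e_t+e'_t,\\x^{(2)}_{t+1}&=e''_t,&x^{(3)}_{t+1}&=x^{(1)}_t+x^{(2)}_t+2(1+m_1)e'_t.\end{aligned}$$
Let $v$ select $x^{(2)}$. Up to a common factor $\bar\zeta$, the rows of the transfer function are
$$\psi_0=\Big(\frac1{1-a\bar\zeta},0,0\Big),\quad\psi_1=(1,1,0),\quad\psi_2=(0,0,1),\quad\psi_3=\bar\zeta(1,1,1)+2(1+m_1)(0,1,0).$$

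Let $(f,g)$ be the average of $fg^*$ over $\mathcal I$, and let $\Pi$ be the orthogonal projection onto the span of the $\psi_i$. The $\psi_i$ are bounded and linearly independent on $\mathcal I$, even at $a=1$. So all the $G_h^\bullet$ are smooth in $a$ near $1$. Row $i$ of $G_h^{MS}$ lists the coefficients of $\Pi(\zeta^h\psi_i)$. Row $i$ of $G_2^{SS}$ lists those of $\Pi(\zeta\,\Pi(\zeta\psi_i))$.

We compute at $a=1$. Put $\tilde\psi=\psi_0-\psi_1/4$. Since $1/(1-\zeta)$ has average $1/2$ over $\mathcal I$,
$$(\psi_1,\tilde\psi)=0,\qquad(\zeta^{\pm1}\psi_1,\tilde\psi)=\mp\frac{1+m_1}2.$$
It follows that $\tilde\psi$ is orthogonal to $\psi_1,\psi_2,\psi_3$. The $\psi_0$-coefficient of $\Pi f$ is therefore $(f,\tilde\psi)/(\tilde\psi,\tilde\psi)$. The third component of $\tilde\psi$ vanishes, so
$$(G_h^{MS})_{20}=0\quad\text{for every }h.\tag{24}$$

Next let $\psi_3'=\psi_3-(1+2m_1)\psi_1-m_1\psi_2$. The functions $\tilde\psi,\psi_1,\psi_2,\psi_3'$ are mutually orthogonal, and
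$$\Pi(\zeta\psi_2)=m_1\psi_2+\frac{m_2-m_1^2}{(\psi_3',\psi_3')}\psi_3',$$
$$(\zeta\psi_3',\tilde\psi)=-\frac{m_1(1+m_1)}2+\frac{(1+2m_1)(1+m_1)}2=\frac{(1+m_1)^2}2.$$
By (23),
$$(G_2^{SS})_{20}=\frac{(m_2-m_1^2)(1+m_1)^2}{2(\psi_3',\psi_3')(\tilde\psi,\tilde\psi)}\ne0.\tag{25}$$

Now let $a\uparrow1$. The functions $\psi_1,\psi_2,\psi_3$ and all the coefficients stay bounded, while
$$\int_{|\omega|\le\pi\gamma}\|\psi_0\|^2\sim\frac1{1-a^2}.$$
By (24) and smoothness, $(G_h^{MS})_{20}=O(1-a)$, so $\mathcal L_0^{MS}$ stays bounded. By (25), the $h=2$ term of $\mathcal L_0^{SS}$ tends to infinity. This proves the first conclusion.

**Normal $A$ and diagonal $B_w$.** Take the scalar probe $F_0=|\zeta-a|^{-2}$ with $a=1-\eta^{3/2}$, and let $\eta\to0$. Let $f_h$ be the average of $\sin^2(h\omega/2)/\sin^2(\omega/2)$ over $\mathcal I$. Then $f_1=1$. Bounding the integrand by $\pi^2/\omega^2$ gives $f_h\le1/\gamma$.

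We have
$$S_0=\frac\eta{1-a^2}+O(1)\sim\frac1{2\sqrt\eta},\qquad S_0-S_h\to\frac{(1-\gamma)f_h}2.$$
Consequently,
$$1-G_h^{MS}\sim(1-\gamma)f_h\sqrt\eta,\qquad1-G_h^{SS}\sim(1-\gamma)h\sqrt\eta.$$

Write $\zeta^h-G_h^\bullet=(\zeta^h-1)+(1-G_h^\bullet)$. For the weight $\eta F_0/(1-\mu_\eta)$, the first summand has bounded squared norm. The squared norm of the second is asymptotic to $(1-G_h^\bullet)^2/(1-a^2)$, which diverges. Therefore
$$\frac{\mathcal L^{SS}}{\mathcal L^{MS}}\to\frac{\sum_{h\le H}h^2}{\sum_{h\le H}f_h^2}>\frac{\gamma^2H^2}3.$$
Lemma A.3 with $d_0=1$ completes the proof. ∎
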